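\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}

\title{Beta Integrals and Bilinear Hierarchies\\ for Every Positive Integer $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For every positive integer $\beta$ we find an explicit bilinear hierarchy for the time-dependent $\beta$-integrals $\tau_n$ with an arbitrary weight. It is the charged BKP hierarchy for $\beta=1$ and the Toda chain hierarchy for $\beta=2$. Given $\tau_0=1$ and the linear equations which say that $\tau_n$ involves $n$ eigenvalues, the hierarchy cuts out a group orbit of the vacuum vector and generates all polynomial differential identities that hold for every weight. For non-integer $\beta>0$ all such identities follow from the linear equations. The least order of a two-term bilinear identity between neighbouring integrals grows linearly in $n$ for even $\beta\ge6$. For odd $\beta\ge3$ it is quadratic in $n$, and we compute it exactly.
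\end{abstract}

\section{Introduction}

Van de Leur \cite{vdL} proved that the symmetric and symplectic matrix integrals, which are Pfaffian tau-functions in the work of Adler and van Moerbeke \cite{AvM1,AvM2}, belong to the Spin group orbit of a vacuum vector. As a consequence they solve the charged BKP hierarchy of Kac and van de Leur \cite{KvdL}. These integrals are members of the following family. Call a measure $d\mu=\rho(x)dx$ on $\R$ a \emph{weight} if $\rho\ge0$, $\mu\ne0$ and all moments are finite. For $\beta>0$ define the formal power series
\begin{equation}\label{tau}
\tau_n(t)=\frac1{n!}\int_{\R^n}|\Delta(x)|^\beta\prod_{i=1}^n e^{\xi(t,x_i)}d\mu(x_i),
\qquad \xi(t,z)=\sum_{j\ge1}t_jz^j,
\end{equation}
where $\Delta(x)=\prod_{i<j}(x_j-x_i)$ and $\tau_0=1$. The symmetric case is $\beta=1$, and the symplectic case is $\beta=4$ with doubled times. The Hermitian case $\beta=2$ solves the Toda chain hierarchy \cite{GMMMO}.

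For general $\beta$ one has Virasoro constraints and a vertex operator description \cite{AvM1}. For even $\beta$ the integrals are Hankel hyperdeterminants \cite{LT}, and for $\beta=L^2$ they are hyperpfaffians \cite{S0}. The lack of Hirota equations for general $\beta$ is discussed in \cite{MMZ,CLZ}. The closest work that we know of is that of Sinclair \cite{S1,S2}, who recently used hyperpfaffians to give bilinear relations of Hirota type for $\beta=L^2$ with $L$ even.

Here we obtain a bilinear hierarchy for \emph{every} positive integer $\beta$. Put $[z]=(z,z^2/2,z^3/3,\dots)$, and let $\Res$ be the coefficient of $z^{-1}$, rational functions being expanded at $z=\infty$. For even $\beta$ the hierarchy is
\begin{equation}\label{even}
\begin{aligned}
&\Res\; z^{j+(\beta-1)n-m-1}e^{\frac12\xi(t-t',z)}\,
\tau_n\big(t-(\beta-1)[z^{-1}]\big)\,\tau_{m+1}\big(t'+[z^{-1}]\big)\\
&\quad=\Res\; z^{j+(\beta-1)m-n-1}e^{\frac12\xi(t'-t,z)}\,
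\tau_{n+1}\big(t+[z^{-1}]\big)\,\tau_m\big(t'-(\beta-1)[z^{-1}]\big)
\end{aligned}
\end{equation}
for all $j,m,n\ge0$.

For odd $\beta$ we need one more notation. A symmetric polynomial $f(x_1,\dots,x_n)$ acts on $\tau_n$ as a differential operator $f(\partial)$: write $f$ in the power sums $p_j=\sum_i x_i^j$ and replace $p_j$ by $\partial/\partial t_j$. We call $\deg f$ its \emph{order}, so that $\partial/\partial t_j$ has order $j$. Let $R_{k,l}=\prod_{i\le k,\,j\le l}(x_i-y_j)$, let the $x_i$ act on $t$ and the $y_j$ on $t'$, and put
\[
\Theta_{k,l}(t,t')=R_{k,l}(\partial_t,\partial_{t'})^{\beta-1}\,\tau_k(t)\tau_l(t'),
\]
with $\Theta_{k,l}=0$ if an index is negative. For odd $\beta$ the hierarchy is
\begin{equation}\label{odd}
\begin{aligned}
\Res\Big(&z^{k-l-2}e^{\xi(t-t',z)}\,\Theta_{k-1,l+1}\big(t-[z^{-1}],t'+[z^{-1}]\big)\\
&+z^{l-k-2}e^{\xi(t'-t,z)}\,\Theta_{k+1,l-1}\big(t+[z^{-1}],t'-[z^{-1}]\big)\Big)
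=\varepsilon_{k+l}\,\Theta_{k,l}(t,t')
\end{aligned}
\end{equation}
for all $k,l\ge0$, where $\varepsilon_N=\frac12(1-(-1)^N)$. For $\beta=1$ these are the charged BKP equations of \cite{vdL}, and for $\beta=2$ equation (\ref{even}) is the Toda chain hierarchy.

Our main result, Theorem \ref{main}, says that these hierarchies hold and are complete. Assume $\tau_0=1$, and assume the linear equations for $\tau_n$ that come from the relations among power sums in $n$ variables. Then the solutions are exactly the points of the orbit of the vacuum under a group of vertex operators. Moreover, every polynomial differential equation with constant coefficients that (\ref{tau}) satisfies for all weights follows algebraically from the hierarchy. The range of $\beta$ cannot be enlarged: for non-integer $\beta$ every such equation follows from the linear ones (Proposition \ref{nonint}).

The orders of the new equations depend on the sizes of the integrals, and we determine how fast they have to grow for neighbouring sizes. The analogues of the Toda equation and of the first BKP equation have the form
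\begin{equation}\label{nn}
\begin{aligned}
A(\partial)\,\tau_{n+1}\cdot\tau_{n-1}&=B(\partial)\,\tau_n\cdot\tau_n&&(\beta\text{ even}),\\
A(\partial)\,\tau_{n+2}\cdot\tau_{n-1}&=B(\partial)\,\tau_{n+1}\cdot\tau_n&&(\beta\text{ odd}),
\end{aligned}
\end{equation}
where $A(\partial)$ and $B(\partial)$ are bidifferential operators with constant coefficients and $n\ge1$. Let $d_\beta(n)$ be the least order of $B$ in such an equation that holds for all weights and whose two sides are nonzero for some weight. We prove in Sections 7 and 8 that
\begin{equation}\label{orders}
\begin{gathered}
d_\beta(n)=\tfrac12(\beta-1)(n^2-1)+2\beta\qquad(\beta\text{ odd}),\\
\tfrac23n<d_\beta(n)\le(\beta-2)n+2\qquad(\beta\ge6\text{ even}).
\end{gathered}
\end{equation}
For odd $\beta$ we find all identities (\ref{nn}). They are parametrized by the quasi-invariant polynomials of Chalykh and Veselov \cite{CV}.

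\section{Beta integrals and differential polynomials}

Let $\Lambda_n$ be the ring of complex symmetric polynomials in $x=(x_1,\dots,x_n)$, and abbreviate $\sum_i\xi(t,x_i)$ to $\xi(t,x)$. A linear form $\lambda_n$ on $\Lambda_n$ gives a power series
\[
\tau_n(t)=\lambda_n\big(e^{\xi(t,x)}\big),\qquad\text{with}\qquad \lambda_n(f)=f(\partial)\tau_n\big|_{t=0}.
\]
Denote the space of these series by $\cB_n$. Since the power sums generate $\Lambda_n$, it consists of the series annihilated by $F(\partial/\partial t_1,\partial/\partial t_2,\dots)$ whenever $F(p_1,p_2,\dots)=0$ in $\Lambda_n$. These are the linear equations mentioned in the introduction. The generating series $\tau=\sum_n\tau_nq^n$ of (\ref{tau}) lies in $\cB=\prod_{n\ge0}\cB_nq^n$.

Let $\cR$ be the symmetric algebra of the vector space $\bigoplus_{n\ge1}\Lambda_n$, and write its generator $f\in\Lambda_n$ as $f(\partial)\tau_n$. Thus $\cR$ is the ring of differential polynomials in the $\tau_n$, modulo the linear equations and $\tau_0=1$. By evaluation at $t=0$ it is also the ring of polynomial functions on $\{\tau\in\cB:\tau_0=1\}$.

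An \emph{identity} is an element of $\cR$ that vanishes on (\ref{tau}) for every weight. The identities form an ideal $\cI_\beta$. It is enough to test them at $t=0$. Indeed, if $\mu$ has compact support and $t$ is real with finitely many nonzero entries, then $e^{\xi(t,x)}\mu$ is again a weight, and a general weight is the limit of its truncations.

A measure $\sum_{a=1}^Nc_a\delta_{z_a}$ with $z_1<\dots<z_N$ and $c_a>0$ is a weak limit of weights supported in one compact interval. Identities therefore hold for such measures as well. For these,
\begin{equation}\label{discrete}
\lambda_n(f)=\sum_{I\subset[N],\,|I|=n}f(z_I)\,\Delta(z_I)^\beta\prod_{a\in I}c_a.
\end{equation}
Here $[N]=\{1,\dots,N\}$, and $z_I$ lists the $z_a$, $a\in I$, by increasing index.

Let $\beta$ be a positive integer. For two groups of variables $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_l)$, with $k+l=N$, put
\[
\cD_{k,l}=\Delta(x)^\beta\Delta(y)^\beta\,(\Lambda_k\otimes\Lambda_l).
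\]
For $G=\Delta(x)^\beta\Delta(y)^\beta A\in\cD_{k,l}$ define
\[
\langle G\rangle=A(\partial)\,\tau_k\cdot\tau_l:=A(\partial_t,\partial_{t'})\tau_k(t)\tau_l(t')\big|_{t'=t},
\qquad
T(G)=\sum_{I\subset[N],\,|I|=k}G(z_I;z_{I^c}).
\]

\begin{lemma}\label{Tlemma}
Let $G_k\in\cD_{k,N-k}$ for $0\le k\le N$. Then $\sum_k\langle G_k\rangle$ is an identity if and only if the polynomial $\sum_kT(G_k)$ is zero.
\end{lemma}

\begin{proof}
Ordering the integration variables shows that the value of $\langle G\rangle$ at $t=0$ is the integral of $T(G)$ over $z_1<\dots<z_N$ with respect to $\mu^{\otimes N}$. Conversely, $T(G)$ is the coefficient of $c_1\cdots c_N$ in the value of $\langle G\rangle$ on (\ref{discrete}).
\end{proof}

A weight defines a linear form $v$ on $\C[x]$ and a skew-symmetric linear form $\omega$ on $\C[x,y]$:
\begin{equation}\label{moments}
v(f)=\int f\,d\mu,\qquad \omega(f)=\iint f(x,y)\sg(y-x)\,d\mu(x)d\mu(y).
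\end{equation}
The next lemma is a variant of Chow's theorem for iterated integrals of length at most two.

\begin{lemma}\label{indep}
The moments $v(x^i)$, $i\ge0$, and $\omega(x^iy^j)$, $0\le i<j$, are algebraically independent functions of the weight.
\end{lemma}

\begin{proof}
Fix $K$ and put $\nu(z)=(1,z,\dots,z^{K-1})$. After symmetrization the integrand of $\omega(x^iy^j)$ is continuous, so a relation among the moments passes to discrete measures. Hence it suffices to find points $z_a$ for which the polynomial map
\[
c\longmapsto\Big(\sum_ac_a\nu(z_a),\ \sum_{a<b}c_ac_b\,\nu(z_a)\wedge\nu(z_b)\Big)\in\C^K\oplus{\textstyle\bigwedge^2}\C^K
\]
has a surjective differential somewhere. Take $K$ marked points with $c_a=1$. In each of the $K+1$ intervals into which they divide $\R$, take $K$ unmarked points with $c_a=0$. Suppose that a covector, given by a linear form $\alpha$ and a skew form $b$, annihilates the image of the differential. Then at each unmarked point $z$,
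\[
\alpha(\nu(z))+b\Big(\nu(z),\sum_{y\text{ marked}}\sg(y-z)\nu(y)\Big)=0.
\]
Within one interval the inner sum is constant and the $\nu(z)$ form a basis, so $\nu(z)$ may be replaced by any vector. Subtracting the equations for adjacent intervals gives $b(\cdot,\nu(y))=0$ for each marked $y$. So $b=0$, and then $\alpha=0$.
\end{proof}

\section{The orbit of the vacuum}

Let $\beta$ be a positive integer. We use the vertex operator of \cite{AvM1}, with the absolute value removed:
\[
X(z)=q\,z^{\beta q\frac{\partial}{\partial q}}\,e^{\xi(t,z)}
\exp\Big(-\beta\sum_{j\ge1}\frac{z^{-j}}{j}\frac{\partial}{\partial t_j}\Big).
\]
Its action on $\cB$ is
\[
X(z)\,q^n\lambda_n\big(e^{\xi(t,x)}\big)=q^{n+1}\lambda_n\Big(\prod_{i=1}^n(z-x_i)^\beta\,e^{\xi(t,z)+\xi(t,x)}\Big).
\]
The coefficient of each monomial in $t$ is a polynomial in $z$. On $\cB$ we have $X(y)X(z)=(-1)^\beta X(z)X(y)$, and
\begin{equation}\label{product}
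X(x_n)\cdots X(x_1)\cdot1=q^n\Delta(x)^\beta e^{\xi(t,x)}.
\end{equation}

Now let $v$ be any linear form on $\C[x]$ and $\omega$ any skew-symmetric linear form on $\C[x,y]$. Applied coefficientwise, they give operators $X_v=v(X(x))$ and $X_\omega=\frac12\omega(X(y)X(x))$ on $\cB$. With $\Pi=(-1)^{q\partial/\partial q}$, put
\[
\Gamma_\beta=\{\exp X_v\}\quad(\beta\text{ even}),\qquad
\Gamma_\beta=\{\exp(X_\omega)(1+X_v\Pi)\}\quad(\beta\text{ odd}).
\]
These are groups. In the odd case this holds because $X_\omega$ commutes with all the operators involved, $X_vX_{v'}$ is of the form $X_\omega$, and
\[
(1+X_v\Pi)(1+X_{v'}\Pi)=\exp(-X_vX_{v'})(1+X_{v+v'}\Pi).
\]
For $\beta=1,4$ their elements are generalized Spin group elements of the kind used in \cite{vdL}.

Let $O_\beta=\Gamma_\beta\cdot1$. By (\ref{product}), its points are given by
\begin{equation}\label{orbit}
\lambda_n(f)=\frac{1}{n!}\,v^{\otimes n}(\Delta^\beta f)\quad(\beta\text{ even}),\qquad
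\lambda_n(f)=\frac{1}{2^hh!}\,(\omega^{\otimes h}\otimes v^{\otimes\varepsilon_n})(\Delta^\beta f)\quad(\beta\text{ odd}),
\end{equation}
where $h=\lfloor n/2\rfloor$. Choose $v$ and $\omega$ as in (\ref{moments}). For even $\beta$ this gives (\ref{tau}) at once. For odd $\beta$ write $|\Delta|^\beta=\sg(\Delta)\Delta^\beta$ and use, as in \cite{vdL}, de Bruijn's formula \cite{dB}
\[
\sg\Delta(x)=\frac1{2^hh!}\sum_{\sigma\in \mathfrak S_n}\sg(\sigma)\prod_{j=1}^h\sg\big(x_{\sigma(2j)}-x_{\sigma(2j-1)}\big).
\]
Since $\Delta^\beta f$ is skew-symmetric, all $n!$ terms give the same integral. We conclude:

\begin{proposition}\label{inorbit}
For every positive integer $\beta$ and every weight, the generating series of the integrals (\ref{tau}) lies in $O_\beta$. An element of $\cR$ is an identity if and only if it vanishes on $O_\beta$.
\end{proposition}

The second statement follows from Lemma \ref{indep}, because (\ref{orbit}) is polynomial in the moments.

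\section{The hierarchy for even $\beta$}

Let $\beta$ be even and introduce
\[
P_n(t,z)=z^{(\beta-1)n}\,\tau_n\big(t-(\beta-1)[z^{-1}]\big),\qquad
C_n(t,z)=z^{-n}\,\tau_n\big(t+[z^{-1}]\big).
\]
For the integrals (\ref{tau}), these series arise by inserting $\prod_i(z-x_i)^{\beta-1}$ and $\prod_i(z-x_i)^{-1}$, respectively, in the integrand. In $n+1$ variables, partial fractions and the evenness of $\beta$ give
\begin{equation}\label{pf}
\frac{\Delta(x)^\beta}{\prod_i(z-x_i)}
=\sum_{i=1}^{n+1}\frac{1}{z-x_i}\,\Delta(x_1,\dots,\widehat{x_i},\dots,x_{n+1})^\beta\prod_{j\ne i}(x_i-x_j)^{\beta-1}.
\end{equation}
The $n+1$ terms have equal integrals, so
\[
C_{n+1}(t,z)=\int\frac{P_n(t,x)\,e^{\xi(t,x)}}{z-x}\,d\mu(x).
\]
For $\beta=2$ this is the classical formula for the Cauchy transform of an orthogonal polynomial. The left-hand side of (\ref{even}) now becomes
\[
\Res\; z^je^{\frac12\xi(t-t',z)}P_n(t,z)C_{m+1}(t',z)
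=\int x^j\,e^{\frac12\xi(t+t',x)}P_n(t,x)P_m(t',x)\,d\mu(x).
\]
The coefficient of each monomial in $t,t'$ involves only finite sums. The last integral is invariant under $(n,t)\leftrightarrow(m,t')$, and this exchange turns one side of (\ref{even}) into the other. This proves:

\begin{proposition}\label{peven}
For even $\beta\ge2$ and every weight, the integrals (\ref{tau}) satisfy (\ref{even}).
\end{proposition}

\section{The hierarchy for odd $\beta$}

Let $\beta=2r+1$. A polynomial $G(z_1,\dots,z_N)$ is \emph{quasi-invariant} (of multiplicity $r$, see \cite{CV}) if $G-s_{ab}G$ is divisible by $(z_a-z_b)^\beta$ for every transposition $s_{ab}$. The quasi-invariants form a graded $\mathfrak S_N$-module $Q$, which contains all multiples of $\Delta(z)^{\beta-1}$.

Write $z=(x_1,\dots,x_k;y_1,\dots,y_l)$. Let $\cA_{k,l}$ be the space of polynomials that are skew-symmetric in $x$ and in $y$, and put $Q_{k,l}=Q\cap\cA_{k,l}$. Since $G-s_{ab}G=2G$ when $a$ and $b$ belong to the same group, we have $Q_{k,l}\subset\cD_{k,l}$. For $G\in Q_{k,l}$ define
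\begin{align*}
G^+&=\sum_{i=1}^{k+1}(-1)^{k+1-i}\,G(x_1,\dots,\widehat{x_i},\dots,x_{k+1};\,x_i,y_1,\dots,y_{l-1}),\\
G^-&=\sum_{j=1}^{l+1}(-1)^{j-1}\,G(x_1,\dots,x_{k-1},y_j;\,y_1,\dots,\widehat{y_j},\dots,y_{l+1}),
\end{align*}
with $G^+=0$ if $l=0$ and $G^-=0$ if $k=0$. Up to constant factors, these are the skew-symmetrizations of $G$ in the first $k+1$ and in the last $l+1$ variables. Hence $G^\pm\in Q_{k\pm1,l\mp1}$, and $\langle G^\pm\rangle$ is defined.

Fix $J\subset[N]$ with $|J|=k$. The term $G(z_J;z_{J^c})$ occurs in $T(G^+)$ once for each $a\notin J$, from $I=J\cup\{a\}$. It occurs in $T(G^-)$ once for each $a\in J$, from $I=J\setminus\{a\}$. In both cases it carries the sign
\[
(-1)^{\#\{b\in J:\,b>a\}+\#\{b\notin J:\,b<a\}},
\]
which is $(-1)^{k+a-1}$ for $a\notin J$ and $-(-1)^{k+a-1}$ for $a\in J$. As $\sum_{a=1}^N(-1)^{a-1}=\varepsilon_N$, we find $T(G^+)-T(G^-)=(-1)^k\varepsilon_NT(G)$. By Lemma \ref{Tlemma},
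\begin{equation}\label{three}
\langle G^+\rangle-\langle G^-\rangle=(-1)^k\varepsilon_{k+l}\,\langle G\rangle\qquad(G\in Q_{k,l})
\end{equation}
holds for all weights.

To put a part of these equations in residue form, let $E_{k,l}=\Delta(x)\Delta(y)e^{\xi(t,x)+\xi(t',y)}$. The Taylor coefficients of this series in $t,t'$ span $\cA_{k,l}$. Evaluating the residues at the simple poles $x_i$, respectively $y_j$, one finds
\begin{align*}
E_{k,l}^+&=(-1)^{l-1}E_{k+1,l-1}\,\Res\; e^{\xi(t'-t,z)}\frac{\prod_{j\le l-1}(z-y_j)}{\prod_{i\le k+1}(z-x_i)},\\
E_{k,l}^-&=(-1)^{l}E_{k-1,l+1}\,\Res\; e^{\xi(t-t',z)}\frac{\prod_{i\le k-1}(z-x_i)}{\prod_{j\le l+1}(z-y_j)}.
\end{align*}
Take $G=\Delta(x,y)^{\beta-1}E_{k,l}$, where $\Delta(x,y)$ is the Vandermonde determinant of all $N$ variables. The first factor is symmetric, so it commutes with the operations $\pm$. For every splitting of the variables it equals $(\Delta(x)\Delta(y)R)^{\beta-1}$, with $R$ the corresponding resultant. Evaluate the brackets in (\ref{three}) at the origin, coefficientwise in $t,t'$. The result is $(-1)^{l-1}$ times equation (\ref{odd}). Thus we obtain:

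\begin{proposition}\label{podd}
For odd $\beta\ge1$ and every weight, the integrals (\ref{tau}) satisfy (\ref{three}) and (\ref{odd}). The Taylor coefficients of (\ref{odd}) at $t=t'=0$ span the equations (\ref{three}) with $G\in\Delta(x,y)^{\beta-1}\cA_{k,l}$.
\end{proposition}

\section{Tau-functions and their identities}

Let $\cJ_\beta\subset\cR$ be the ideal generated by the Taylor coefficients at $t=t'=0$ of (\ref{even}) if $\beta$ is even, and of (\ref{odd}) if $\beta$ is odd. In other words, it is generated by the bilinear differential equations of the hierarchy and their derivatives.

\begin{theorem}\label{main}
Let $\beta$ be a positive integer, and consider the hierarchy (\ref{even}) if $\beta$ is even and (\ref{odd}) if $\beta$ is odd.
\begin{enumerate}
\item[(a)] For every weight, the generating series of the integrals (\ref{tau}) lies in $O_\beta$ and satisfies the hierarchy.
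\item[(b)] A series $\tau\in\cB$ with $\tau_0=1$ satisfies the hierarchy if and only if $\tau\in O_\beta$. For even $\beta$ this holds for arbitrary formal power series $\tau_n$ with $\tau_0=1$.
\item[(c)] The hierarchy generates all identities: $\cI_\beta=\cJ_\beta$ in $\cR$.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions \ref{inorbit}, \ref{peven} and \ref{podd} give (a) and $\cJ_\beta\subset\cI_\beta$. By Proposition \ref{inorbit} again, all points of $O_\beta$ satisfy the hierarchy.

Let $\cR_0\subset\cR$ be the subalgebra generated by $\Lambda_1$ for even $\beta$, and by $\Lambda_1\oplus\Lambda_2$ for odd $\beta$. We claim that
\begin{equation}\label{reduce}
\cR=\cR_0+\cJ_\beta.
\end{equation}
For even $\beta$, take $m=0$ and $t'=0$ in (\ref{even}), and combine the equations for different $j$ so as to replace $z^j$ by $z^ne^{\frac12\xi(t,z)}$. For each Taylor coefficient this is a finite combination. We get
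\begin{equation}\label{rec}
\tau_{n+1}(t)=\Res\; z^ne^{\xi(t,z)}P_n(t,z)\,C_1(0,z),
\end{equation}
which expresses $\lambda_{n+1}$ through $\lambda_n$ and $\lambda_1$. For odd $\beta$, take $(k,l)=(N-1,1)$ and $G=\Delta(z)^\beta f$ in (\ref{three}), where $f\in\Lambda_N$ and $N\ge3$. This equation belongs to $\cJ_\beta$ by Proposition \ref{podd}. Since $G^+=NG$, it expresses $\lambda_N(f)$ through $\lambda_{N-1}\otimes\lambda_1$ and $\lambda_{N-2}\otimes\lambda_2$. In both cases (\ref{reduce}) follows by induction.

By (\ref{orbit}), a point of $O_\beta$ has $\lambda_1=v$, and for odd $\beta$ it has $\lambda_2(f)=\frac12\omega((y-x)^\beta f)$. These linear forms can be prescribed arbitrarily. So no nonzero element of $\cR_0$ vanishes on $O_\beta$, that is, $\cI_\beta\cap\cR_0=0$. Together with (\ref{reduce}) this gives (c).

If $\tau\in\cB$ is a solution with $\tau_0=1$, choose $\tau'\in O_\beta$ that agrees with $\tau$ on $\cR_0$. Both annihilate $\cJ_\beta$, so $\tau=\tau'$ by (\ref{reduce}). Finally, for even $\beta$ the derivation of (\ref{rec}) applies to arbitrary series. Its case $n=0$ says that $\tau_1=v(e^{\xi(t,x)})$ with $v(f)=\Res f(z)C_1(0,z)$. The other cases determine $\tau$ from $\tau_1$, so $\tau=\exp(X_v)\cdot1$.
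\end{proof}

The theorem adds to \cite{vdL} in the classical cases too. For $\beta=1$, part (c) shows that the BKP hierarchy accounts for all identities of the symmetric matrix integrals. For $\beta=4$, the DKP hierarchy used in \cite{vdL} is solved by the Pfaffians of any skew-symmetric moment matrix. In contrast, the solutions of (\ref{even}) with $\tau_0=1$ are only the symplectic integrals, with the weight replaced by a linear form.

We now show that $\beta$ has to be an integer.

\begin{proposition}\label{nonint}
If $\beta>0$ is not an integer, then $\cI_\beta=0$.
\end{proposition}

\begin{proof}
Give the generators from $\Lambda_n$ degree $n$. Rescaling $\mu$ shows that $\cI_\beta$ is graded. Let $\Phi\in\cI_\beta$ be homogeneous of degree $N$. Evaluate it on (\ref{discrete}) and take the coefficient of $c_1\cdots c_N$. This gives, for $z_1<\dots<z_N$,
\begin{equation}\label{partitions}
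\sum_\pi\Phi_\pi(z)\prod_{I\in\pi}\Delta(z_I)^\beta=0,
\end{equation}
where $\pi$ runs over the set partitions of $[N]$ and the $\Phi_\pi$ are polynomials. If $\pi$ has $m_n$ blocks of size $n$, then $\Phi_\pi$ is the image of the component of $\Phi$ in $\bigotimes_n\operatorname{Sym}^{m_n}(\Lambda_n)$ under symmetrization into $\bigotimes_n\Lambda_n^{\otimes m_n}\subset\C[z]$. Symmetrization is injective, so it suffices to show that all $\Phi_\pi$ vanish.

Continue (\ref{partitions}) analytically in the complement of the hyperplanes $z_a=z_b$ in $\C^N$. A loop around $z_a=z_b$ multiplies the term of $\pi$ by $e^{2\pi i\beta}\ne1$ if $a$ and $b$ lie in one block, and fixes it otherwise. So the terms transform by distinct characters of the fundamental group, and each of them is zero.
\end{proof}

\section{Two-term identities and quasi-invariants}

In this section $\beta=2r+1$. We find all bilinear identities between $\tau_{k+1}\cdot\tau_{l-1}$ and $\tau_k\cdot\tau_l$ when $k>l$ and $k+l$ is odd. We first need a computation with Krawtchouk polynomials.

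Let $M_j$ be the $\mathfrak S_n$-module spanned by the monomials $e_J=\prod_{i\in J}e_i$ with $J\subset[n]$ and $|J|=j$. Recall that
\[
M_j\cong\bigoplus_{s\le\min(j,n-j)}U_s,
\]
where $U_s$ is the irreducible module whose diagram has rows $n-s$ and $s$. For $S\subset[n]$ put
\[
\chi_S^j=\sum_{|J|=j}(-1)^{|J\cap S|}e_J .
\]

\begin{lemma}\label{fourier}
Let $n$ be odd.
\begin{enumerate}
\item[(a)] The $\chi^j_S$ with $|S|=\frac{n+1}2$ span $M_j$. If $\frac n2<j<n$, there is an $\mathfrak S_n$-map $\rho:M_j\to M_{j+1}$ with $\rho(\chi_S^j)=\chi_S^{j+1}$ for all these $S$.
\item[(b)] If $\frac n2<j<n$, the vectors $\chi^j_S+\chi_S^{j+1}$ with $|S|\in\{\frac{n+1}2,\frac{n-3}2\}$ span $M_j\oplus M_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The embeddings $U_s\to M_j$ can be normalized so that one fixed vector of $U_s$ goes to
\[
h_{s,j}=\prod_{i=1}^s(e_{2i-1}-e_{2i})\sum_{J\subset[n]\setminus[2s],\ |J|=j-s}e_J .
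\]
The $\mathfrak S_n$-map $e_S\mapsto\sum_j\chi^j_S$ is the $n$-th tensor power of $1\mapsto1+e$, $e\mapsto1-e$. In two variables it multiplies $e_1-e_2$ by $-2$. In the last $n-2s$ variables it preserves symmetric polynomials, so it can be computed there by setting all $e_i=u$. It therefore sends $h_{s,a}$ to
\[
(-2)^s\binom{n-2s}{a-s}\sum_j\binom{n-2s}{j-s}^{-1}\kappa_a(j)\,h_{s,j},
\]
where $\kappa_a(j)$ is the coefficient of $u^{j-s}$ in $(1-u)^{a-s}(1+u)^{n-a-s}$.

Write $n-2s=2g+1$. For $a=\frac{n+1}2$ this polynomial is $(1-u^2)^g(1-u)$, and none of its coefficients vanishes. So $e_S\mapsto\chi_S^j$ maps $M_a$ onto $M_j$, and its kernel is the sum of the $U_s$ that do not occur in $M_j$. For $j>\frac n2$ these do not occur in $M_{j+1}$ either. This proves (a).

For (b) it remains to treat the $U_s$ that occur in both $M_j$ and $M_{j+1}$. For these $g\ge1$. For $a'=\frac{n-3}2$ the polynomial is $(1-u^2)^{g-1}(1+u)^3$. Its coefficients of $u^{2i}$ and $u^{2i+1}$ are $(-1)^i\binom gi\frac{g-4i}{g}$ and $(-1)^i\binom gi\frac{3g-4i}{g}$. Hence
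\[
\frac{\kappa_{a'}(j)}{\kappa_a(j)}=\frac{(-1)^{j-s}(n-2j)-g-1}{g}.
\]
These ratios for $j$ and $j+1$ differ, because $n-2j\ne1$. So the images of $M_a$ and $M_{a'}$ in $M_j\oplus M_{j+1}$ contain two independent copies of $U_s$.
\end{proof}

We also use the graded character of $Q$, which is known from the work of Felder and Veselov \cite{FV}, Etingof and Ginzburg \cite{EG}, and Berest, Etingof and Ginzburg \cite{BEG}. The irreducible $\mathfrak S_N$-module of a given Young diagram first occurs in $Q$ in degree
\[
r\binom N2+\sum_{\text{boxes}}\big(r(\mathrm{leg}-\mathrm{arm})+\mathrm{leg}\big).
\]
For the diagram with two columns of lengths $N-s\ge s$, this degree is
\begin{equation}\label{FV}
\delta_s=\beta\left(\binom{N-s}2+\binom s2\right)+rs(N-s-1).
\end{equation}

\begin{theorem}\label{twoterm}
Let $\beta=2r+1$, let $k>l\ge1$ with $N=k+l$ odd, and let $H\in\cD_{k+1,l-1}$. There is a $G\in\cD_{k,l}$ such that $\langle H\rangle=\langle G\rangle$ for all weights if and only if $H$ is quasi-invariant. In that case $G$ is unique. If moreover $H\ne0$, then $\deg G=\deg H$ and the two sides are nonzero for some weight. The least order of the operator on $\tau_{k+1}\cdot\tau_{l-1}$ in such an identity with $H\neq0$ is $rk(l-1)$.
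\end{theorem}

\begin{proof}
Let $\Omega$ be the set of odd numbers in $[N]$. To $G\in\cA_{k,l}$ attach the linear map
\[
\varphi_G:M_k\to\C[z],\qquad\varphi_G(e_I)=(-1)^{|I\cap\Omega|}\,G(z_I;z_{I^c}).
\]
Up to the fixed sign $(-1)^{k(k+1)/2}$, the right-hand side equals $\sg(\sigma)G(z_{\sigma(1)},\dots,z_{\sigma(N)})$ for any $\sigma$ with $\sigma[k]=I$. So $G\mapsto\varphi_G$ identifies $\cA_{k,l}$ with $\operatorname{Hom}_{\mathfrak S_N}(M_k\otimes\sg,\C[z])$, and $Q_{k,l}$ with $\operatorname{Hom}_{\mathfrak S_N}(M_k\otimes\sg,Q)$. Furthermore
\[
T(G)=\varphi_G(\chi_\Omega^k),\qquad|\Omega|=\tfrac{N+1}2 .
\]
By equivariance and Lemma \ref{fourier}(a), $T$ is injective on $\cD_{k,l}$, and likewise on $\cD_{k+1,l-1}$. It also preserves degrees. With Lemma \ref{Tlemma}, this gives the statements on uniqueness, degree and non-vanishing.

Suppose that $H$ is quasi-invariant, and define $G$ by $\varphi_G=\varphi_H\circ\rho$. Then $G\in Q_{k,l}\subset\cD_{k,l}$ and $T(G)=T(H)$, as required.

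Conversely, suppose that $T(G)=T(H)$. If $l=1$, every element of $\cD_{N,0}$ is quasi-invariant, so assume $l\ge2$. Compute modulo $(u-w)^\beta$ and put
\[
H'(x';y')=H(x',u;w,y')-H(x',w;u,y').
\]
Define $G'$ in the same way. These are polynomials in $n=N-2$ variables with coefficients in $\C[u,w]/(u-w)^\beta$. They are skew-symmetric in each group, and their first groups have $k$ and $k-1$ variables. Since $H\in\cD_{k+1,l-1}$, it is quasi-invariant as soon as $H'=0$.

For $c\in\{1,2\}$, evaluate $T(G)=T(H)$ at
\[
(z_1,\dots,z_{c-1},u,z_c,w,z_{c+1},\dots,z_n).
\]
Terms with $u$ and $w$ in the same group vanish. Consider the two terms whose first group consists of $z_J$ and one of $u,w$. Move that variable to the end of the first group and the other to the start of the second. If $u$ is in the first group, this produces the sign
\[
(-1)^{\#\{b\in J:\,b\ge c\}+\#\{b\notin J:\,b\le c\}}=(-1)^{c+|J\setminus\{c\}|},
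\]
and if $w$ is in the first group it produces the opposite sign. Therefore
\[
\sum_{|J|=k-1}(-1)^{|J\setminus\{c\}|}G'(z_J;z_{J^c})=\sum_{|J|=k}(-1)^{|J\setminus\{c\}|}H'(z_J;z_{J^c}).
\]
This reads $\varphi_{G'}(\chi_S^{k-1})=\varphi_{H'}(\chi_S^k)$, where $S$ is the symmetric difference of $\{c\}$ and the set of even numbers in $[n]$. For $c=1,2$ we have $|S|=\frac{n+1}2,\frac{n-3}2$, and by equivariance the equation holds for all sets of these two sizes. Since $\frac n2<k-1<n$, Lemma \ref{fourier}(b) gives $\varphi_{H'}=0$. Hence $H$ is quasi-invariant.

Finally, $M_{k+1}\otimes\sg$ is the sum of the modules with columns $N-s$ and $s$, for $0\le s\le l-1$. For $s<l-1$, formula (\ref{FV}) gives
\[
\delta_s-\delta_{s+1}=\beta(N-2s-1)-r(N-2s-2)>0.
\]
So the least degree in $Q_{k+1,l-1}$ is $\delta_{l-1}$. Subtracting the degree of $\Delta(x)^\beta\Delta(y)^\beta$ leaves $rk(l-1)$.
\end{proof}

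For example, let $\beta=3$ and $(k,l)=(3,2)$. No nonzero operator of order less than $3$ turns $\tau_4\cdot\tau_1$ into a bilinear expression in $\tau_3$ and $\tau_2$ for all weights. The operator $A=\frac{\partial}{\partial y}\prod_{i=1}^4(y-x_i)$ does, because $\Delta(x)^3A$ is quasi-invariant.

\section{Identities between neighbouring integrals}

The proof of Theorem \ref{main} used equations that couple $\tau_N$ to $\tau_0$. We first show that the short-range identities (\ref{nn}) also determine the integrals recursively.

\begin{proposition}
Fix a positive integer $\beta$, a weight and $n\ge1$. Put $m=n+1$ for even $\beta$ and $m=n+2$ for odd $\beta$. Suppose that all identities of the form (\ref{nn}) remain true for this weight when $\tau_m$ is replaced by $\tau^*\in\cB_m$. Then $\tau^*=\tau_m$.
\end{proposition}

\begin{proof}
The linear form of $\tau^*-\tau_m$ annihilates $(\mathrm{id}\otimes\lambda_{n-1})(A)$ for each $A$ that occurs in an identity (\ref{nn}). We show that these polynomials span $\Lambda_m$. Below, $f\in\Lambda_m$ and $g\in\Lambda_{n-1}$ are arbitrary.

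For even $\beta$ use the equations (\ref{even}) that involve $\tau_{n+1}\cdot\tau_{n-1}$, and absorb the exponential on the right by combining different $j$. The Taylor coefficients then give
\[
A=f(x)g(y)\Res\; z^j\frac{\prod_i(z-y_i)^{\beta-1}}{\prod_i(z-x_i)}\qquad(j\ge0).
\]
The polynomials $\lambda_{n-1}\big(g\prod_i(z-y_i)^{\beta-1}\big)$ in $z$ have no common zero. Indeed, at a given $z$ we may take for $g$ the complex conjugate of the product, and then the integral is positive. Hence $z^n$ lies in the ideal that they generate. Since $\Res z^n/\prod_{i=1}^{n+1}(z-x_i)=1$, we obtain $f$.

For odd $\beta$, Theorem \ref{twoterm} allows $A=f(x)g(y)R_{m,n-1}^{\beta-1}$. By the same argument the symmetric polynomials $\lambda_{n-1}(gR_{m,n-1}^{\beta-1})$ have no common zero in $\C^m$. By the Nullstellensatz they generate the unit ideal of $\Lambda_m$.
\end{proof}

It remains to prove (\ref{orders}). For the lower bound we use the Heisenberg vertex algebra $F=\C[\alpha_{-1},\alpha_{-2},\dots]$, with $[\alpha_i,\alpha_j]=i\delta_{i,-j}$ and $\alpha_0=0$. Denote its fields by $Y(\cdot,a)$, its Virasoro operators by $L_j$, and its subspace of even polynomials by $F^+$. We grade $F$ by $\deg\alpha_{-j}=j$. The following is \cite[Proposition 3.4]{DN}.

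\begin{lemma}[Dong and Nagatomo]\label{DNlemma}
Let $\mathsf J=\alpha_{-1}^4-2\alpha_{-3}\alpha_{-1}+\frac32\alpha_{-2}^2$ and $Y(\mathsf J,a)=\sum_j\mathsf J_ja^{-j-1}$. Then $F^+$ is spanned by the vectors $L_{-i_1}\cdots L_{-i_s}\mathsf J_{-j_1}\cdots\mathsf J_{-j_{s'}}1$ with all $i_\nu\ge2$ and all $j_\nu\ge1$.
\end{lemma}

The threshold $\beta>4$ in the proof below parallels Roitman's result \cite{Ro} that, for a lattice of rank one, the Heisenberg-stable conformal subalgebras with a finite root system stop at norm $4$.

\begin{theorem}
Let $n\ge1$. For odd $\beta\ge1$,
\[
d_\beta(n)=\tfrac12(\beta-1)(n^2-1)+2\beta .
\]
For even $\beta\ge6$,
\[
\tfrac23n<d_\beta(n)\le(\beta-2)n+2 .
\]
\end{theorem}

\begin{proof}
For odd $\beta$ apply Theorem \ref{twoterm} with $(k,l)=(n+1,n)$. The least order of $A$ is $r(n^2-1)$, and $\deg G=\deg H$ means $\deg B=\deg A+2\beta$.

Let $\beta\ge6$ be even. Equation (\ref{even}) with $m=n-1$, $j=1$ and $t'=t$ has the form (\ref{nn}), with
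\[
B=\Res\; z\prod_{i=1}^n\frac{(z-x_i)^{\beta-1}}{z-y_i},\qquad\deg B=(\beta-2)n+2.
\]
By (\ref{pf}), the corresponding polynomial $T$ is
\[
\sum_{a=1}^{2n}z_a\prod_{b\ne a}(z_a-z_b)^{\beta-1}\sum_{I\sqcup I'=[2n]\setminus\{a\},\ |I|=n}\Delta(z_I)^\beta\Delta(z_{I'})^\beta .
\]
In the variable $z_1$, the term $a=1$ has degree exactly $(\beta-1)(2n-1)+1$. The other terms have degree at most $\beta n-1$, which is smaller. So $T\ne0$, and Lemma \ref{Tlemma} gives the upper bound.

For the lower bound, take an identity (\ref{nn}) with $D=\deg B\le\frac23n$. We may replace $B$ by its symmetrization under $x\leftrightarrow y$, and we shall show that then $B=0$. Put $s_j=p_j(x)+p_j(y)$ and $d_j=p_j(x)-p_j(y)$ for $1\le j\le D$, and write
\[
B=\sum_{\mathbf m}s^{\mathbf m}\,b_{\mathbf m}(d).
\]
Here $\mathbf m$ is a multi-index, and the $b_{\mathbf m}$ are even polynomials of degree at most $D$, where $\deg d_j=j$. Let $h=\lfloor D/2\rfloor$, so that $n-h\ge D$.

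In the polynomial equation of Lemma \ref{Tlemma}, specialize the $2n$ variables to the pairs $a_i\pm u_i$, $1\le i\le n$, with $u_i=0$ for $i>h$. Compute over the field $\C(a)$ modulo $u_1^5,\dots,u_h^5$. Since $\beta>4$, a term vanishes if both members of a pair lie in the same group. This removes all terms containing $A$. In the remaining terms $x_i=a_i\pm u_i$ and $y_i=a_i\mp u_i$. The product
\[
\prod_{i<j\le n}\big((x_i-x_j)(y_i-y_j)(x_i-y_j)(y_i-x_j)\big)^{\beta/2}
\]
is invertible and independent of the signs, and the $s_j$ are independent of the signs too. Dividing by this product we find
\[
\sum_{\mathbf m}s^{\mathbf m}\sum_{\pm}b_{\mathbf m}(d)\,W=0,\qquad
W=\prod_{i<j\le h}\left(\frac{(x_i-x_j)(y_i-y_j)}{(x_i-y_j)(y_i-x_j)}\right)^{\beta/2},
\]
where the inner sum runs over the $2^h$ choices of signs. The variables $a_{h+1},\dots,a_n$ occur only in the $s_j$, through the summands $2p_j(a_{h+1},\dots,a_n)$. These are algebraically independent, because $j\le D\le n-h$. Hence for each $b=b_{\mathbf m}$,
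\begin{equation}\label{bW}
\sum_\pm b(d)\,W\equiv0\pmod{u_1^5,\dots,u_h^5}.
\end{equation}

We interpret (\ref{bW}) in $F$. Let $\gamma^2=\beta/2$ and
\[
V(x,y)=\exp\Big(\gamma\sum_{j>0}\frac{\alpha_{-j}}j(x^j-y^j)\Big)\exp\Big(-\gamma\sum_{j>0}\frac{\alpha_j}j(x^{-j}-y^{-j})\Big).
\]
Normal ordering gives, with $W$ expanded for $|a_1|>\dots>|a_h|$,
\[
V(x_1,y_1)\cdots V(x_h,y_h)\,1=W\exp\Big(\gamma\sum_{j>0}\frac{\alpha_{-j}}jd_j\Big),\qquad d_j=\sum_{i\le h}(x_i^j-y_i^j).
\]
Let $\psi$ be the linear form on $F$ that takes the value $b(d)$ on this exponential, the $d_j$ being regarded as independent variables. It vanishes on odd polynomials and in degrees above $D$. By Taylor's formula,
\[
V(a+u,a-u)=Y\Big(\exp\Big(2\gamma\sum_{j\text{ odd}}\frac{\alpha_{-j}}ju^j\Big),a\Big).
\]
Modulo $u^5$, the part of this exponential that is even in $u$ equals
\[
1+4\gamma^2u^2\,L_{-2}1+\tfrac23\gamma^2u^4\,\theta,\qquad\theta=\gamma^2\alpha_{-1}^4+2\alpha_{-3}\alpha_{-1}.
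\]
So the coefficients of (\ref{bW}) say that $\psi\big(Y(v_1,a_1)\cdots Y(v_h,a_h)1\big)=0$ for all $v_i\in\{1,L_{-2}1,\theta\}$. Thus $\psi$ annihilates every product of at most $h$ modes of $L_{-2}1$ and $\theta$ applied to $1$.

The space $F^+$ has dimension three in degree $4$. Since $\gamma^2\ne\frac12$, it has the basis
\[
\theta,\qquad L_{-4}1=\alpha_{-3}\alpha_{-1}+\tfrac12\alpha_{-2}^2,\qquad L_{-2}^21=\tfrac14\alpha_{-1}^4+\alpha_{-3}\alpha_{-1}.
\]
Consequently each $\mathsf J_j$ acts on any given vector as a finite combination of products of at most two modes of $L_{-2}1$ and $\theta$. A vector of degree at most $D$ in Lemma \ref{DNlemma} has $2s+4s'\le D$. It is therefore a combination of products of at most $s+2s'\le h$ such modes applied to $1$. So $\psi=0$ and $b=0$. This holds for every $\mathbf m$, so $B=0$ and both sides of the identity vanish for all weights.
\end{proof}

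\end{document}
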